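\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\calL}{\mathcal L}
\newcommand{\calW}{\mathcal W}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calF}{\mathcal F}
\newcommand{\calH}{\mathcal H}
\newcommand{\calR}{\mathcal R}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Training barriers for the obstacle problem]{Training barriers for the deep least-squares method for the obstacle problem}
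\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The deep first-order system least-squares method enforces an obstacle constraint by composing a neural network with a nonnegative function $a$. Its convergence theory assumes that the loss is minimized globally. We show that for $a(t)=t^2$, the choice used in computations, global minimization cannot be replaced by gradient flow. Given a dimension, a depth, a smooth activation such as SoftPlus, and $\delta>0$, we construct a polynomial obstacle on a small ball with the following property. At every large width, with probability at least $1-\delta$ under the standard Gaussian initialization, the relative error of the flow stays above a positive constant that depends only on the dimension. The cause is a spurious valley of the loss that is independent of the architecture. On every bounded Lipschitz domain, and for unbounded, locally Lipschitz $a$ with $a(0)=0$, such valleys occur for some data if and only if $a$ is not monotone. For $a(t)=t^2$ they can keep the relative $L^2$-error arbitrarily close to one.
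\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The obstacle problem asks for the membrane $u_0$ of least energy that lies above a given function $g$. It is a convex problem, and classical discretizations retain this property. F\"uhrer \cite{Fuhrer} recast it as the minimization of a first-order system least-squares (FOSLS) functional, whose unknowns are the displacement, the flux and the contact force, and whose value bounds the squared error.

Acosta, Bel\'en, Bersetche and Borthagaray \cite{ABBB} turned this formulation into a mesh-free method. They represent the unknowns by neural networks and build the constraint into the ansatz
\[
u=g+\rho\,a(v),
\]
where $v$ is a network, $\rho$ is comparable to the distance to the boundary, and $a\ge0$. Their convergence theorem assumes that the discrete loss can be minimized globally. They verify its approximation hypotheses for $a=\mathrm{ReLU}$, and run all of their experiments with $a(t)=t^2$. One may hope that the assumption of global minimization becomes superfluous when the networks are wide enough.

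We prove that, for $a(t)=t^2$, it does not. Our main result, Theorem~\ref{thm:flow}, holds in every dimension and for every depth, with activations such as SoftPlus or $\tanh$. It provides a quartic obstacle on a small ball, with no load and exact solution $u_0=0$, for which the gradient flow of the loss satisfies
\[
\inf_{t\ge0}\|\nabla(u_{\Theta(t)}-u_0)\|\ge c_d\,\|\nabla(g-u_0)\|.
\]
This happens with any prescribed probability less than one, at all sufficiently large widths. The obstacle and the ball depend on that probability, the depth and the activation, but not on the width. For the same problem, the error of global near-minimizers tends to zero. The initial network $v$ has no zeros. The flow first fits an affine function, which changes sign, and the resulting spurious contact surface can never be removed. Corollary~\ref{cor:sgd} extends the bound to the stochastic gradient iteration of \cite{ABBB}, with small square-summable steps and bounded parameters.

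The valley in which the flow is caught is defined without reference to any architecture, and we call such a valley a \emph{trap}. Theorem~\ref{thm:characterization} determines when traps exist: on every bounded Lipschitz domain, an unbounded, locally Lipschitz $a$ with $a(0)=0$ produces a trap for some data exactly when it is not monotone. The two choices of $a$ in \cite{ABBB} thus fall on opposite sides. Theorem~\ref{thm:large} shows that, for $a(t)=t^2$, every function in a trap may be almost as inaccurate as the trivial guess $u=g$.

\subsection{Related work}
In finite dimensions, substituting squares for nonnegative variables creates no local minima. Ding and Wright \cite{DW} prove a correspondence between the second-order points of the two formulations, and deduce convergence results for gradient descent from almost every starting point; see also \cite{LKB}. These results rely on the coordinates changing sign independently, which the values of an $H^1$ function cannot do. Spurious minima for sums of squares in fixed finite-dimensional spaces are studied in \cite{BSVZ}. Hinterm\"uller and Ning \cite{HN1,HN2} also impose obstacle constraints by squared networks. They report good performance and mention possible degeneracies on the contact set. In all of our examples the true contact set is empty.

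For convex losses of the network output, barriers tend to disappear as the width grows \cite{FB,VBB}. Our notion of trap adapts the spurious valleys of \cite{VBB}. Spurious local minima that persist at every width are known for planar, shallow ReLU networks \cite{ZBGL}. The traps found here have a barrier that is uniform over all continuous architectures. For neural solvers, \cite{ZL} proves convergence guarantees for gradient-based training, and \cite{ETO} exhibits spurious critical points of residual functionals. We are not aware of an earlier lower bound for the training of wide, randomly initialized networks on obstacle problems.

We borrow several ideas. Interfaces that are stable because they are pinned at a neck go back to \cite{Matano,KS}. The descent step in Lemma~\ref{lem:descent} is a form of Fukushima's method for regularized gap functions \cite{Fukushima}; such functions are used with networks in \cite{AHKLS}. Lemma~\ref{lem:networks} adapts the linearization of wide networks \cite{JGH,COB,LZB} to spatial derivatives. That networks behave like linear models early in training is shown in another regime in \cite{HXAP}, and Lemma~\ref{lem:affine} is a critical point analysis of the kind used in phase retrieval \cite{SQW}.

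\subsection{Organization of the paper}
Section~\ref{sec:setting} recalls the functional and the method, and defines traps. Section~\ref{sec:landscape} characterizes the functions $a$ that produce them. Section~\ref{sec:training} proves that training from a random initialization ends in one.

\section{Least-squares formulation and description of the method}\label{sec:setting}

Let $\Omega\subset\R^d$ be a bounded, connected Lipschitz domain, $f\in L^2(\Omega)$ and $g\in H^1_0(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and $C_P$ for the Poincar\'e constant of $H_0^1(\Omega)$. The solution $u_0$ minimizes $\frac12\|\nabla u\|^2-(f,u)$ among all $u\in H^1_0(\Omega)$ with $u\ge g$.

For $p=(u,\phi,\gamma)$ in $\calW:=H^1_0(\Omega)\times L^2(\Omega;\R^d)\times L^2(\Omega)$, we put $w:=u-g$ and $\lambda:=\gamma-\Div\phi\in H^{-1}(\Omega)$, so that $\langle\lambda,\zeta\rangle=(\gamma,\zeta)+(\phi,\nabla\zeta)$. On the convex set $K^\calW:=\{p: w\ge0,\ \lambda\ge0\}$, the loss of \cite{ABBB} is the sum of three nonnegative terms,
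\begin{equation}\label{eq:loss}
\calL(p):=\|\gamma+f\|^2+\|\nabla u-\phi\|^2+\langle\lambda,w\rangle .
\end{equation}
It vanishes at $p_0=(u_0,\nabla u_0,-f)$. By \cite[Theorem 1]{Fuhrer} and \cite[Proposition 2.1]{ABBB}, there is $c_\Omega>0$ such that
\begin{equation}\label{eq:coercive}
\calL(p)\ge c_\Omega\|\nabla(u-u_0)\|^2\qquad\forall p\in K^\calW .
\end{equation}
If $C_P\le1$, one may take $c_\Omega=\frac12$. Indeed, with $e=u-u_0$, complementarity of $p_0$ gives
\[
\langle\lambda,w\rangle\ge\langle\lambda-\lambda_0,e\rangle=(\gamma+f,e)+(\phi-\nabla u,\nabla e)+\|\nabla e\|^2,
\]
and Young's inequality yields $\calL(p)\ge\frac34\|\nabla e\|^2-\frac14\|e\|^2$.

The functional $\calL$ need not be convex, but it has no barriers of its own.

\begin{lemma}[descent]\label{lem:descent}
Every $p\in K^\calW$ can be joined to a point of arbitrarily small loss by a polygonal path in $K^\calW$ along which $\calL$ does not increase.
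\end{lemma}
\begin{proof}
Let $z$ minimize $\frac12(\|z\|^2+\|\nabla z\|^2)+(\nabla u,\nabla z)-(f,z)$ over $\{z\in H^1_0(\Omega):2z+w\ge0\}$. Put $p'=(u,\phi',\gamma'):=(u,\nabla u+\nabla z,z-f)$. The optimality conditions for $z$ read $\lambda'\ge0$ and $\langle\lambda',2z+w\rangle=0$, so $p'\in K^\calW$. The loss is convex in $(\phi,\gamma)$, and its derivative at $p'$ in the direction $p-p'$ is $\langle\lambda-\lambda',2z+w\rangle\ge0$. Hence it does not increase from $p$ to $p'$. Next, for $t\in[0,1]$ the triple $(u+tz,\phi',\gamma')$ is admissible and has loss
\[
\|z\|^2+(1-t)^2\|\nabla z\|^2+(1-t/2)\langle\lambda',w\rangle .
\]
This is nonincreasing, and at $t=1$ it is at most $\max\{\frac12,\frac{C_P^2}{1+C_P^2}\}\calL(p')$. It remains to iterate.
\end{proof}

\subsection{Neural network classes}
Let $\rho$ be a \emph{surrogate distance}, that is, a Lipschitz function comparable to $\operatorname{dist}(\cdot,\partial\Omega)$. A network of depth $L\ge1$ and width $n$ is the function $z^{L+1}$ given by
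\begin{equation}\label{eq:network}
h^0=x,\qquad z^l=A^lh^{l-1}+c^l\quad(1\le l\le L+1),\qquad h^l=\sigma(z^l)\in\R^n\quad(1\le l\le L).
\end{equation}
Nothing below changes if the output bias $c^{L+1}$ is omitted.

\begin{assumption}\label{ass}
The following conditions hold throughout the paper.
\begin{enumerate}[1)]
\item The function $a:\R\to[0,\infty)$ is locally Lipschitz and unbounded, and $a(0)=0$.
\item The activation $\sigma\in C^\infty(\R)$ is not a polynomial, and $\sigma^{(k)}$ is bounded for each $k\ge1$.
\end{enumerate}
\end{assumption}

Let $\calY$ be the space of triples $y=(v,\psi,\eta)$ such that $v:\overline\Omega\to\R$ and $\psi:\overline\Omega\to\R^d$ are Lipschitz and $\eta\in L^\infty(\Omega)$. We set
\[
\calL(y):=\calL\big(g+\rho\,a(v),\ \psi,\ \Div\psi+a(\eta)\big).
\]
The method minimizes $\calL(y_\Theta)$, where $y_\Theta$ consists of three separate networks whose parameters are collected in $\Theta$.

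We use two standard facts. First, composition with a Lipschitz function $\R\to\R$ is continuous on $H^1(\Omega)$ \cite{MM}. Hence $\calL$ is continuous on $\calY$ for the norm $\|v\|_\infty+\|\nabla v\|+\|\psi\|_{H^1}+\|\eta\|_\infty$. Second, networks of depth one are dense in $C^1$ on compact sets \cite[Theorem 4.1]{Pinkus}. The same follows for every depth, since a further layer can approximate the identity. By mollification, every $y\in\calY$ therefore admits network triples $y_k$ with
\begin{equation}\label{eq:density}
\|v_k-v\|_\infty\to0\qquad\text{and}\qquad\calL(y_k)\to\calL(y).
\end{equation}

\begin{definition}[trap]
An open set $T\subset C(\overline\Omega)$ is a \emph{trap} for the data $(f,g)$ if
\[
0<\inf\{\calL(y):y\in\calY,\ v\in T\}<\inf\{\calL(y):y\in\calY,\ v\in\partial T\}.
\]
We call the first infimum the \emph{floor} and the second the \emph{rim}.
\end{definition}

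By \eqref{eq:density}, a trap contains networks of every depth and every large width whose loss is below the rim. If training starts at one of them, moves $v$ continuously and keeps the loss below the rim, then the loss never falls below the floor. Adding neurons or layers along the way does not change this.

\section{Landscape analysis}\label{sec:landscape}

\subsection{Monotone functions}
When $a$ is monotone, the paths of Lemma~\ref{lem:descent} can be followed by networks.

\begin{proposition}[absence of barriers]\label{prop:monotone}
Let $a$ be monotone, let $y$ be a triple of networks of depth one, and let $\eps>0$. After finitely many neurons with zero output weights are added, the output layers can be moved continuously so that the loss stays below $\calL(y)+\eps$ and ends below $\eps$.
\end{proposition}
\begin{proof}
Reflecting $a$, $v$ and $\eta$ if necessary, we assume that $a$ is nondecreasing.

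The triples $(g+\rho\alpha,\psi,\Div\psi+\lambda)$ with $\alpha,\psi,\lambda$ Lipschitz and $\alpha,\lambda\ge0$ are dense in $K^\calW$. For the first component, this follows from the density of nonnegative test functions in the positive cone of $H^1_0(\Omega)$. For the other two, let $\xi,z$ be square integrable with $(\xi,\psi)+(z,\Div\psi+\lambda)\ge0$ for all such $\psi,\lambda$. Then $z\ge0$, and the zero extensions satisfy $\nabla z=\xi$ in $\R^d$. Since $\Omega$ is Lipschitz, $z\in H^1_0(\Omega)$. Thus $(\xi,\phi)+(z,\gamma)\ge0$ whenever $\gamma\ge\Div\phi$, and the bipolar theorem gives the density.

We may therefore perturb the vertices of a path from Lemma~\ref{lem:descent}. This gives a polygonal path of Lipschitz triples $(\alpha_t,\psi_t,\lambda_t)$, $t\in[0,1]$, with $\alpha_t,\lambda_t\ge0$, which starts at $(a(v),\psi,a(\eta))$ and obeys the two required strict bounds on the loss. For $\delta>0$, let $b_\delta$ be the inverse of $s\mapsto a(s)+\delta s$, and put
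\[
v_t:=b_\delta(\alpha_t+\delta v),\qquad \eta_t:=b_\delta(\lambda_t+\delta\eta).
\]
Since $b_\delta$ is Lipschitz, $y_t=(v_t,\psi_t,\eta_t)$ is a continuous path in $\calY$, and it starts at $y$. The function $a\circ b_\delta=\mathrm{id}-\delta b_\delta$ is $1$-Lipschitz. As $\delta\to0$, it tends to the identity locally uniformly on $[0,\infty)$, because $a$ is unbounded. Hence $a(v_t)\to\alpha_t$ and $a(\eta_t)\to\lambda_t$ uniformly in $(x,t)$, and $|\nabla a(v_t)|\le|\nabla\alpha_t|+\delta|\nabla v|$. Along any sequences $\delta_k\to0$ and $t_k\to t$, weak convergence and this bound give $a(v_{t_k})\to\alpha_t$ strongly in $H^1(\Omega)$. So $y_t$ obeys the same strict bounds when $\delta$ is small.

Finally, we approximate $y_t$ uniformly by a polygonal path that starts at $y$ and whose vertices are networks of depth one. Networks containing the neurons of all these vertices traverse it by changing only their output layers.
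\end{proof}

\subsection{Non-monotone functions}
The obstruction in the remaining case is that a Sobolev function cannot jump.

\begin{lemma}[sign rigidity]\label{lem:sign}
Let $B_\pm$ be closed balls in $\Omega$, and let $w_*\in H^1_0(\Omega)$ be continuous, nonnegative, and positive on $B_\pm$. For $W\in H^1_0(\Omega)$, put $\Pi(W):=\int_{B_-}W\int_{B_+}W$. Then, for every $\eps>0$,
\[
\inf_{\Pi(W)=0}\|\nabla(|W|-w_*)\|>0,\qquad
\inf_{\Pi(W)\le0}\|\nabla(|W|-w_*-\eps\rho)\|>0 .
\]
\end{lemma}
\begin{proof}
Suppose that one of the infima is zero. Since $\|\nabla W\|=\|\nabla|W|\|$, a subsequence of a minimizing sequence converges in $L^2(\Omega)$ to some $W\in H^1_0(\Omega)$. The limit satisfies the same constraint, and $|W|=w_*$ or $|W|=w_*+\eps\rho$, respectively. An $H^1$ function whose modulus is locally bounded away from zero on a connected open set has constant sign there, because its sign is locally a truncation with zero gradient. In the first case we obtain $\Pi(W)\ne0$, and in the second $\Pi(W)>0$. Both are contradictions.
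\end{proof}

\begin{theorem}[characterization]\label{thm:characterization}
Fix $\Omega$ and $\rho$, and let Assumption~\ref{ass} hold. There are data $(f,g)$ that admit a trap if and only if $a$ is not monotone. In that case one can take $f=0$ and a Lipschitz obstacle $g<0$ in $\Omega$, and $\|\nabla(u-u_0)\|$ is bounded away from zero on the trap.
\end{theorem}
\begin{proof}
Let $a$ be monotone, and suppose that $T$ is a trap. By \eqref{eq:density}, some triple of depth one has $v\in T$ and loss below the rim. For small $\eps$, the path of Proposition~\ref{prop:monotone} cannot meet $\partial T$. It ends below the floor, which is absurd.

Now let $a$ be non-monotone. There are $s_1<s_2<s_3$ such that $a(s_2)$ is strictly below, or strictly above, both $a(s_1)$ and $a(s_3)$. In the second situation, $a$ exceeds $a(s_2)$ somewhere outside $[s_1,s_3]$, and this produces the first situation. We thus find $t_-<t_0<t_+$ with
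\[
h:=a(t_0)=\min_{[t_-,t_+]}a<\min\{a(t_-),a(t_+)\}.
\]
We shall construct an open set $T$, a Lipschitz function $v_*\in T$, and a sign in $w_\eps:=\rho\,(a(v_*)\pm\eps)$ such that, for all small $\eps>0$, we have $w_\eps>0$ in $\Omega$ and
\begin{equation}\label{eq:two-infima}
\beta:=\inf_{v\in\partial T}\|\nabla(\rho\,a(v)-\rho\,a(v_*))\|>0,\qquad
\inf_{v\in T}\|\nabla(\rho\,a(v)-w_\eps)\|>0 .
\end{equation}
Here the infima are taken over Lipschitz functions. This suffices. For $f=0$ and $g=-w_\eps$ we have $u_0=0$. By \eqref{eq:coercive}, the floor is positive and the rim is at least $c_\Omega(\beta-\eps\|\nabla\rho\|)^2$. On the other hand, $\calL(v_*,0,0)=\eps^2\|\nabla\rho\|^2$, which is smaller when $\eps$ is small.

\emph{Case $h=0$.} Choose $v_*$ equal to $t_\pm$ on two disjoint closed balls $B_\pm\subset\Omega$. For Lipschitz $v$, the function $W_v:=\rho\sgn(v-t_0)a(v)$ belongs to $H^1_0(\Omega)$ and has modulus $\rho\,a(v)$. With $T=\{v:\Pi(W_v)<0\}$ and the plus sign, \eqref{eq:two-infima} follows from Lemma~\ref{lem:sign}.

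\emph{Case $h>0$.} Fix $\delta>0$ with $h+2\delta\le a(t_\pm)$. Let $\chi$ equal $1$ on $(-\infty,h+\delta]$, equal $0$ on $[h+2\delta,\infty)$, and be affine in between. Put $q=\chi\circ a$ on $[t_-,t_+]$ and $q=0$ elsewhere. Then $q$ is Lipschitz and $|\nabla q(v)|\le\delta^{-1}|\nabla a(v)|$ a.e. Fix a closed ball $B\subset\Omega$, and take $T=\{v:\int_Bq(v)>|B|/2\}$, $v_*\equiv t_0$, and the minus sign.

Suppose that $v_k\in\overline T$ and $\rho\,a(v_k)\to c\rho$ in $H^1_0(\Omega)$ for a constant $c$. Then $a(v_k)\to c$ in $H^1(B)$. By the Poincar\'e inequality, along a subsequence $q(v_k)$ tends a.e.\ in $B$ to a constant $\bar q\ge\frac12$, while $a(v_k)\to c$ a.e. Since $q>0$ implies $a\ge h$, we get $c\ge h$. If $v_k\in\partial T$, then $\bar q=\frac12$. Since $0<q<1$ implies $a>h+\delta$, we then get $c\ge h+\delta$. Taking $c=h-\eps$ and $c=h$ proves \eqref{eq:two-infima}.
\end{proof}

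\subsection{A trap next to the obstacle}
The preceding traps arise by perturbation, and their floors are low. Many nested nodal surfaces give a much larger error.

\begin{theorem}[large error]\label{thm:large}
Let $a(t)=t^2$. For every $\Omega$, $\rho$ and $\delta>0$, there are data $(f,g)$ with $u_0>g$ in $\Omega$ and a trap on which
\[
\|u-g\|\le\delta\|u_0-g\|,\qquad\text{and hence}\qquad\|u-u_0\|\ge(1-\delta)\|g-u_0\| .
\]
\end{theorem}
\begin{proof}
Let $G\in H^1_0(\Omega)\cap C(\overline\Omega)$ equal $2$ on a closed ball $B\subset\Omega$ and be harmonic in $\Omega\setminus B$. Put $s=1/(2+C_P^2)$. Given $k\in\mathbb N$, choose a smooth $\Xi:[0,\infty)\to[-1,1]$ whose zeros are $0,1,\dots,k$, which is affine with slope $\pm1$ near each zero, and which is constant on $[k+\frac12,\infty)$. Define
\[
z:=\frac1k\sum_{j=1}^k\min\{G,j/k\},\qquad W_*:=\frac{\Xi(kG)}{2sk^2},\qquad f:=z,\qquad g:=-z-|W_*| .
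\]
Then $u_0=(-\Delta)^{-1}z\ge0>g$ in $\Omega$, and $\|u_0-g\|\ge\|z\|\ge\frac12\|\min\{G,1\}\|$. We fix $k$ so large that $\|W_*\|\le\frac\delta2\|u_0-g\|$.

The function $F:=-\Delta W_*=-(2s)^{-1}\Xi''(kG)|\nabla G|^2$ is bounded, and $|W_*|$ is bounded away from zero on its support. As functions of $G$, the terms $|W_*|$ and $z/s$ have slope jumps $1/(sk)$ and $-1/(sk)$ at each level $j/k$. These cancel, so $-\Delta(|W_*|+z/s)=F\sgn W_*$. For $W\in H^1_0(\Omega)$, put $e=|W|-|W_*|$ and $D=W-W_*$. Expanding the squares and using these two equations, we obtain
\begin{equation}\label{eq:fold}
\|\nabla e\|^2=\|\nabla D\|^2+2\int_\Omega F\,(W-|W|\sgn W_*)+\frac2s(\nabla z,\nabla|W|).
\end{equation}
The choice $W=W_*$ shows that $(\nabla z,\nabla|W_*|)=0$. The factor $W-|W|\sgn W_*$ is at most $2|D|$ in modulus, and it vanishes unless $|D|\ge|W_*|$. By the Gagliardo--Nirenberg inequality, the integral term in \eqref{eq:fold} is therefore bounded in modulus by
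\[
C\int_\Omega|D|^{2+4/d}\le C\|D\|^{4/d}\|\nabla D\|^2 .
\]

Now let $y\in\calY$ and $W=\rho\,v|v|$, so that $w=|W|$ and $u=e-z$. The function $\zeta=z-se$ satisfies $2\zeta+w\ge0$. Write $\|\cdot\|_1$ for the full $H^1$-norm. Then
\begin{align*}
\calL(y)&\ge2(\gamma+f,\zeta)+2(\phi-\nabla u,\nabla\zeta)-\|\zeta\|_1^2+\langle\lambda,w\rangle\\
&=\langle\lambda,2\zeta+w\rangle+\|z\|_1^2-s^2\|e\|_1^2+2s\|\nabla e\|^2-2(\nabla z,\nabla e)\\
&\ge\|z\|_1^2+s\|\nabla e\|^2-2(\nabla z,\nabla|W|).
\end{align*}
The last term cancels when we insert \eqref{eq:fold}. Hence there is $0<\tau\le\frac\delta2\|u_0-g\|$ such that
\[
\calL(y)\ge\|z\|_1^2+\tfrac s2\|\nabla D\|^2\qquad\text{whenever }\|D\|\le\tau .
\]

Let $T=\{v:\|\rho\,v|v|-W_*\|<\tau\}$. Its rim is at least $\|z\|_1^2+s\tau^2/(2C_P^2)$. Its floor equals $\|z\|_1^2=\calL(-z,0,0)$, because the functions $\rho\,v|v|$ with Lipschitz $v$ are dense in $H^1_0(\Omega)$. Indeed, a test function $\rho\alpha$ is approximated by taking $v=\alpha/\sqrt{|\alpha|+\eps}$ with $\eps\to0$. So $T$ is a trap, and on it $\|u-g\|=\|W\|\le\|W_*\|+\tau$.
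\end{proof}

\section{Training from a random initialization}\label{sec:training}

From now on $a(t)=t^2$. The three networks have depth $L$ and width $n$, and all of their parameters are trained. The entries of the initial vector $\Theta_0$ are independent centered Gaussians, with variance $1/d$ in the first layers and $1/n$ in the others. We study the flow
\begin{equation}\label{eq:flow}
\dot\Theta=-\nabla_\Theta\calL(y_\Theta),\qquad\Theta(0)=\Theta_0,
\end{equation}
which exists for all $t\ge0$ because the loss is smooth and nonnegative. For $\eps>0$, $\mu\ge1$ and $0<r\le1$, our model problem is
\begin{equation}\label{eq:model}
\Omega=B_r(0),\qquad\rho(x)=\frac{r^2-|x|^2}{r},\qquad f=0,\qquad g(x)=-\mu^2\rho(x)\big(\ell_*(x/r)^2+\eps\big),
\end{equation}
where $\ell_*(X):=1+\sqrt{d+4}\,X_1$. Its solution is $u_0=0$. The smooth triple $(\mu(\ell_*(\cdot/r)^2+\eps)^{1/2},0,0)$ has zero loss. Hence $\inf_\Theta\calL(y_\Theta)\to0$ as $n\to\infty$, and global near-minimizers converge by \eqref{eq:coercive}.

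\subsection{The loss on affine functions}
We pass to the variable $X=x/r\in B_1(0)$ and put $\varrho=1-|X|^2$. For functions of $X$, the $L^2$ products and norms refer to the measure $dX/\int\varrho$. Define
\[
[P,Q]:=(\nabla(\varrho P),\nabla(\varrho Q)),\qquad E_\eps(V):=[V^2-\ell_*^2-\eps,\,V^2-\ell_*^2-\eps].
\]
We use the unknowns $V=v/\mu$, $Y=\eta/\mu$ and $\Psi=\psi/\mu^2$, together with
\[
\Gamma:=\gamma/\mu^2=r^{-1}\Div\Psi+Y^2,\qquad U:=u/(r\mu^2)=\varrho\,(V^2-\ell_*^2-\eps).
\]
An integration by parts in \eqref{eq:loss} gives
\begin{equation}\label{eq:scaled}
\begin{gathered}
\calF:=\frac{\calL}{\mu^4r^d\int\varrho}=E_\eps(V)+\calH+\calR,\\
\calH:=\|\Gamma\|^2+\|\Psi\|^2,\qquad\calR:=r(\Gamma,\varrho V^2)+(\Div\Psi,\,2U-\varrho V^2).
\end{gathered}
\end{equation}
Since $C_P\le1$ on $B_r(0)$, we also have
\begin{equation}\label{eq:scaled-bounds}
\calF\ge\tfrac12E_\eps(V),\qquad\calF\ge\|\Gamma\|^2+\|\nabla U-\Psi\|^2,\qquad
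\frac{\|\nabla(u-u_0)\|^2}{\|\nabla(g-u_0)\|^2}=\frac{E_\eps(V)}{E_\eps(0)} .
\end{equation}

\begin{lemma}[affine critical points]\label{lem:affine}
Let $E_c:=E_0(0)-8d$. For constants $\kappa$, we have $E_\eps(\kappa)=E_c+2d(\kappa^2-2-\eps)^2$. Every critical point $\ell\ne\pm\ell_*$ of the restriction of $E_0$ to affine functions satisfies $E_0(\ell)>E_c$.
\end{lemma}
\begin{proof}
We have $[P,Q]=\E[Q\,(2dP+4X\cdot\nabla P-\varrho\Delta P)]$, where $X$ has density proportional to $\varrho$. This is the law of $d$ coordinates of a uniform point on the unit sphere of $\R^{d+4}$. Put $\xi=\sqrt{d+4}\,X$. For a symmetric matrix $M$ and $P_2=\xi^TM\xi$, the moments of the sphere give
\[
\E P_2=\tr M,\qquad\E P_2^2=\frac{d+4}{d+6}\big((\tr M)^2+2|M|^2\big),\qquad\E[\varrho P_2]=\frac{4\tr M}{d+6},
\]
where $|M|$ is the Frobenius norm. For $P=p_0+p\cdot\xi+P_2$, it follows that
\begin{equation}\label{eq:form}
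[P,P]=k_1(p_0+\tr M)^2+\tfrac14k_2|p|^2+k_3|M|^2-k_4(\tr M)^2,
\end{equation}
with
\[
k_1=2d,\qquad k_2=8(d+2),\qquad k_3=\frac{4(d+4)^2}{d+6},\qquad k_4=\frac{4d}{d+6}.
\]
This proves the formula for constants. We note that $k_2\ge4k_1$ and $k_2\ge k_3>k_4$.

For $\ell=\kappa+b\cdot\xi$ and $s:=\kappa^2+|b|^2-2$, formula \eqref{eq:form} gives
\[
E_0(\ell)=k_1s^2+k_2|\kappa b-e_1|^2+k_3|bb^T-e_1e_1^T|^2-k_4(|b|^2-1)^2 .
\]
The critical point equations are
\begin{align}
2k_1s\kappa+k_2(\kappa|b|^2-b_1)&=0,\label{eq:c1}\\
\big(2k_1s+k_2\kappa^2+2(k_3-k_4)|b|^2+2k_4\big)\,b&=(k_2\kappa+2k_3b_1)\,e_1 .\label{eq:c2}
\end{align}

Suppose first that $\kappa b_1>0$, say $\kappa,b_1>0$. By \eqref{eq:c2}, $b=te_1$ with $t>0$. The two equations then imply
\[
2k_1s\kappa=k_2t(1-\kappa t),\qquad k_1s(\kappa^2-t^2)=(k_3-k_4)t^2(t^2-1).
\]
If $s<0$, the first identity gives $\kappa t>1$, which contradicts $\kappa^2+t^2<2$. If $s>0$, then $\kappa t<1$, so one of $\kappa,t$ is larger than $1$ and the other is smaller. The two sides of the second identity then have opposite signs. Therefore $s=0$ and $\kappa t=1$, that is, $\ell=\ell_*$.

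Suppose now that $\kappa b_1\le0$. We claim that $s<0$ and $|b_1|\le|\kappa|$. If $b=0$, then $\kappa=0$ by \eqref{eq:c2}. If $b\neq0$ and $\kappa=0$, then $b_1=0$ by \eqref{eq:c1}, and $s<0$ by \eqref{eq:c2}. Otherwise, \eqref{eq:c1} gives
\[
0<k_2(\kappa^2|b|^2+|\kappa b_1|)=-2k_1s\kappa^2\le4k_1\kappa^2,
\]
and the claim follows again. Criticality in the direction $\ell$ means that $[\ell^2,\ell^2]=[\ell^2,\ell_*^2]$. Using this and the claim, we conclude that
\[
E_0(0)-E_0(\ell)=[\ell^2,\ell_*^2]=2k_1(s+2)+k_2\kappa b_1+k_3b_1^2-k_4|b|^2<4k_1=8d.\qedhere
\]
\end{proof}

Thus, below the level of the best constant, the only affine critical points are $\pm\ell_*$, and these change sign in the unit ball. Fix closed balls $B_\pm\subset B_1(0)$ on which $\pm\ell_*>0$, and let $T:=\{V:\Pi(\varrho V|V|)<0\}$.

\begin{corollary}[choice of constants]\label{cor:constants}
There are $\eps,m,\vartheta,c_0>0$, depending only on $d$, such that:
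\begin{enumerate}[(i)]
\item if $\ell$ is affine and $m/2\le E_\eps(\ell)\le E_c+2\vartheta$, then the gradient of $E_\eps$ with respect to the coefficients of $\ell$ has norm at least $c_0$;
\item if $\ell$ is affine, $E_\eps(\ell)\le2m$ and $\|V-\ell\|_\infty\le c_0$, then $V\in T$;
\item $\calF\ge2m$ whenever $V\in\partial T$;
\item $E_\eps(V)\ge c_0$ whenever $V$ is affine or is a Lipschitz function in $T$.
\end{enumerate}
\end{corollary}
\begin{proof}
On affine functions, $E_0$ has compact sublevel sets and vanishes only at $\pm\ell_*$. Its other critical points are those with $\kappa b_1\le0$, and they form a closed set. So, for some $\vartheta>0$, there is no critical value in $(0,E_c+3\vartheta]$. By Lemma~\ref{lem:sign} with $w_*=\varrho\ell_*^2$, we have $E_0\ge\beta^2>0$ on the Lipschitz functions in $\partial T$. Choose $m<\beta^2/8$ so small that every affine $\ell$ with $E_0(\ell)\le3m$ has opposite strict signs on $B_+$ and $B_-$.

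Now $|E_\eps^{1/2}-E_0^{1/2}|\le\eps\sqrt{2d}$, and $E_\eps\to E_0$ locally in $C^1$ on affine functions. Hence (i)--(iii) hold for small $\eps$ and $c_0$, by compactness and \eqref{eq:scaled-bounds}. After reducing $c_0$, we obtain (iv) from Lemma~\ref{lem:sign} and the fact that $\ell_*^2+\eps$ is not the square of an affine function.
\end{proof}

\subsection{Wide networks near their initialization}
We use the coordinates $\theta:=\sqrt n\,(\Theta-\Theta_0)$. For an affine map $j$, we denote by $|j|$ the Euclidean norm of its coefficients. In the next lemma, functions depend on the original variable $x$, and $C^2$ norms are taken over $\{|x|\le1\}$. It is essential that $\Lambda$ does not depend on $S$.

\begin{lemma}[wide networks]\label{lem:networks}
Given $\delta>0$, there is $\Lambda=\Lambda(\delta,d,L,\sigma)\ge1$ with the following property. For every $S>0$ and all sufficiently large $n$, with probability at least $1-\delta$, we have $|v_{\Theta_0}(0)|\ge1/\Lambda$ and, at every point with $|\theta|\le S$:
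\begin{enumerate}[1.]
\item $\|y_\Theta\|_{C^2}\le\Lambda(1+|\theta|)$;
\item for every affine triple $j$ there is a direction $\theta'$ with $|\theta'|\le\Lambda|j|$ such that the derivative $y'$ of $y_\Theta$ along $\theta'$ has first-order Taylor polynomial $j$ at $x=0$, and $\|y'\|_{C^2}\le\Lambda|j|$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to treat one scalar output of \eqref{eq:network}, using for the second assertion only the output weights that belong to it. Fix an integer $k>d/2+2$ and a point $|x|\le1$. Let $Z^l_i,H^l_i\in\R^q$ list the $x$-derivatives of $z^l_i,h^l_i$ of orders $0,\dots,k$ at $\Theta_0$. Then
\[
Z^l=A^lH^{l-1}+c^l,\qquad H_i^l=\Sigma(Z_i^l),
\]
where the bias acts on the component of order zero, and $\Sigma,\Sigma',\Sigma''$ have polynomial growth. Given the earlier layers, the $Z^l_i$ are i.i.d.\ centered Gaussian vectors. For $l\ge2$, their covariance is $\frac1n\sum_iH^{l-1}_i(H^{l-1}_i)^T+O(1/n)$. By induction, every moment of $Z^l_i$ and $H^l_i$ is bounded uniformly in $n$ and $x$. The same is true of the operator norms of the Gaussian matrices $A^l$, $l\ge2$.

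Write $\zeta\prec n^\nu$ if $(\E|\zeta|^p)^{1/p}=O(n^{\nu+\iota})$ for all $p\ge1$ and $\iota>0$, uniformly in $x$ and with constants that may depend on $S$. In particular, $\max_i|Z^l_i|\prec1$. Let $\Delta$ denote the increment from $\Theta_0$ to $\Theta$. All bounds on increments refer to their suprema over $|\theta|\le S$. We have
\begin{gather*}
\Delta Z^l=A^l\Delta H^{l-1}+\xi^l,\qquad\xi^l:=\Delta A^l\,(H^{l-1}+\Delta H^{l-1})+\Delta c^l,\\
|\xi^l|\le|\theta|\,n^{-1/2}\big(1+|H^{l-1}|+|\Delta H^{l-1}|\big).
\end{gather*}
Starting from $\Delta H^0=0$, induction gives $|\Delta Z^l|,|\Delta H^l|\prec1$ in the Euclidean norm of the whole layer. Let $D^l$ be the block diagonal matrix with blocks $\Sigma'(Z^l_i)$. By Taylor's formula, $\Delta H^l=D^l\Delta Z^l+R^l$ with $|R^l|_{\ell^1}\prec1$. Consequently,
\begin{equation}\label{eq:expansion}
\Delta Z^{L+1}=\sum_{l=1}^{L+1}Q^l\xi^l+\sum_{l=1}^LP^lR^l,\qquad
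Q^{L+1}=I,\quad P^l=Q^{l+1}A^{l+1},\quad Q^l=P^lD^l .
\end{equation}

Each $P^l$ is the product of $A^{L+1}$ and an independent matrix of operator norm $\prec1$. Its entries are thus conditionally Gaussian, and the largest of them is $\prec n^{-1/2}$. So $|P^lR^l|\prec n^{-1/2}$. Likewise, for $l\le L$ the matrix $Q^l$ is conditionally Gaussian, with mean squared Frobenius norm $n^{-1}|D^LA^L\cdots A^{l+1}D^l|^2$. With $p=L-l+1$, H\"older's inequality for Schatten norms bounds this quantity by
\[
C\prod_{\nu=l+1}^L\|A^\nu\|_{\rm op}^2\ \prod_{\nu=l}^L\Big(\frac1n\sum_i|\Sigma'(Z^\nu_i)|^{2p}\Big)^{1/p}.
\]
Hence all moments of $|Q^l|$ are bounded. From \eqref{eq:expansion} we now obtain, for $n\ge n_0(S)$,
\[
\E\sup_{|\theta|\le S}\frac{|Z^{L+1}+\Delta Z^{L+1}|^2}{(1+|\theta|)^2}\le C,\qquad
\E\sup_{|\theta|\le S}\frac{|H^L+\Delta H^L|^2}{n}\le C,
\]
with $C$ independent of $S$ and $x$. We integrate in $x$, and apply the Sobolev embedding $W^{k,2}\subset C^2$ and Markov's inequality. With probability as close to one as we wish, this gives the first assertion and the bound $\frac1n\sum_i\|h_i^L\|_{C^2}^2\le C$ for all $|\theta|\le S$.

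Let $j_i^l=(h^l_i(0),\nabla h^l_i(0))$ and $G_n^l=\frac1n\sum_ij^l_i(j^l_i)^T$. At $\Theta_0$, the conditional law of large numbers shows, layer by layer, that $G^l_n\to G^l$ in probability. Here $G^0=I/d$, and $G^l$ is the second moment matrix of $(\sigma(\zeta_0),\sigma'(\zeta_0)\zeta_1,\dots,\sigma'(\zeta_0)\zeta_d)$ for $\zeta\sim N(0,G^{l-1})$. These $d+1$ functions of $\zeta$ are linearly independent, so every $G^l$ is positive definite. In particular, $v_{\Theta_0}(0)$ converges in law to a nondegenerate Gaussian, which gives the lower bound on its modulus.

Since $|\Delta H^L|\prec1$, the convergence $G_n^L\to G^L$ is uniform over $|\theta|\le S$. Moving the $i$-th output weight with velocity $\frac1n(j^L_i)^T(G^L_n)^{-1}j$ produces the Taylor polynomial $j$, and the vector of these velocities has norm at most $Cn^{-1/2}|j|$. The bound on $\|y'\|_{C^2}$ follows from the Cauchy--Schwarz inequality.
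\end{proof}

\subsection{Failure of convergence}
On a small ball, the flow first approaches the best constant and then descends among nearly affine functions. The next proof makes this precise.

\begin{theorem}[failure of gradient flow]\label{thm:flow}
Let $a(t)=t^2$. For every $d\ge1$ there are $\eps,c_d>0$ with the following property. For every depth $L$, every activation as in Assumption~\ref{ass} and every $\delta>0$, there are $\mu$, $r$ and $n_0$ such that, for problem \eqref{eq:model} and each width $n\ge n_0$, the flow \eqref{eq:flow} satisfies
\begin{equation}\label{eq:main}
\|\nabla(u_{\Theta(t)}-u_0)\|\ge c_d\,\|\nabla(g-u_0)\|\qquad\text{for all }t\ge0
\end{equation}
with probability at least $1-\delta$. On the same event, $v_{\Theta(0)}$ has no zeros in $\Omega$, while $v_{\Theta(t)}$ changes sign in $\Omega$ for all large $t$.
\end{theorem}
\begin{proof}
Take $\eps,m,\vartheta,c_0$ from Corollary~\ref{cor:constants} and $\Lambda$ from Lemma~\ref{lem:networks}, and write $E=E_\eps$. We shall choose a constant $M\ge2$, then $\mu$, and then $r$, all independently of $n$. We work on the event of Lemma~\ref{lem:networks} with $S=M\mu/r$. After a linear change of time, the flow reads $\dot\theta=-\nabla\calF(\theta)$.

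We use the following observation twice. Suppose that $\calF\le E(0)$ and
\begin{equation}\label{eq:slope}
|\nabla\calF(\theta)|\ge\frac{c}{s+|\theta|}
\end{equation}
during a time interval, for some $c,s>0$. Then $\frac{d}{dt}\log(s+|\theta|)\le-\dot\calF/c$. Hence $s+|\theta|$ grows at most by the factor $e^{E(0)/c}$. The gradient is then bounded below, so the interval is finite.

\emph{Step 1: two descent directions.}
Consider a point with $|\theta|\le M\mu/r$ and $\calF\le E(0)$. Put
\[
\omega:=r(1+|\theta|)/\mu\le M+1,\qquad\varpi:=\sqrt r+\omega/\mu .
\]
In this step, the constants in $O(\cdot)$ depend only on $d$, $\Lambda$ and $M$. In the variable $X$, Lemma~\ref{lem:networks} gives
\[
|DV|=O(\omega),\qquad|D^2V|+|D^2Y|=O(r\omega),\qquad|D\Psi|=O(\omega/\mu),\qquad|D^2\Psi|=O(r\omega/\mu).
\]
Together with \eqref{eq:scaled-bounds}, this shows that $\|V\|_{C^1}$, $\|\Gamma\|$ and $\|\Psi\|$ are $O(1)$. Integrating the identity $Y^2=\Gamma-r^{-1}\Div\Psi$ gives $\|Y\|=O(r^{-1/2})$. Let $\ell$ be the first-order Taylor polynomial of $V$ at the origin. Then $\|V-\ell\|_{C^1}=O(r)$, and \eqref{eq:scaled} yields
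\begin{equation}\label{eq:a}
\calF=E(\ell)+\calH+O(\varpi).
\end{equation}

Given an affine $\ell'$ with $|\ell'|\le1$, apply Lemma~\ref{lem:networks} with $j(x)=(\mu\ell'(x/r),0,0)$, moving only the network $v$. Then $\|V'-\ell'\|_{C^1}=O(r)$, and the derivative of $\calF$ in this direction satisfies
\begin{equation}\label{eq:b}
\calF'=DE(\ell)\,\ell'+O(\varpi),\qquad|\theta'|\le C_0\,\mu/r .
\end{equation}
If $\ell'$ is constant, we even have $|\theta'|\le C_0\mu$. Here and below, $C_0$ depends only on $d$ and $\Lambda$.

Next, let $j$ be the Taylor polynomial of $(0,-\psi,-\eta/2)$, and move only $\psi$ and $\eta$. We have $|j|=O(1+|\theta|)$. By Taylor's formula, $\|\Psi'+\Psi\|_{C^1}=O(r\omega/\mu)$ and $\|Y'+Y/2\|_\infty=O(r\omega)$. Therefore $\Gamma'=r^{-1}\Div\Psi'+2YY'$ satisfies $\|\Gamma'+\Gamma\|=O(\varpi)$, and
\begin{equation}\label{eq:c}
\calF'=-2\calH+O(\varpi),\qquad|\theta'|\le C_0(1+|\theta|).
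\end{equation}

\emph{Step 2: choice of $M$ and $\mu$.}
Put
\[
\iota:=\min\{c_0/2,\ m/4,\ \vartheta\},\qquad c_2:=\iota/C_0,\qquad M:=2e^{E(0)/c_2}.
\]
Since $\varpi\le\sqrt r+(M+1)/\mu$, the error terms in \eqref{eq:a}--\eqref{eq:c} are at most $\iota$ for all large $\mu$ and small $r$.

At $\theta=0$, the value $\kappa=V(0)$ satisfies $1/(\Lambda\mu)\le|\kappa|\le\Lambda/\mu$. Moreover, $\|V-\kappa\|_{C^1}=O(r)$, $\calH=O(\mu^{-4})$ and $\calR=O(r)$. If $\mu\ge\Lambda$, Lemma~\ref{lem:affine} gives $E(\kappa)\le E(0)-6\kappa^2$. We fix $\mu$ so large that, in addition, for all small $r$,
\begin{equation}\label{eq:start}
\calF(0)\le E(0)-2\varsigma,\qquad\varsigma:=(\Lambda\mu)^{-2}.
\end{equation}

\emph{Step 3: approach to the best constant.}
Fix $S_1\ge1$, and consider points with $|\theta|\le S_1$ and $E_c+\vartheta\le\calF\le E(0)-2\varsigma$. As $r\to0$, we have $\varpi\to0$ and $\ell-\kappa\to0$ uniformly over these points, where $\kappa=V(0)$. By \eqref{eq:a}, for small $r$ either $\calH\ge\vartheta/3$ or
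\[
E_c+\vartheta/3\le E(\kappa)\le E(0)-\varsigma .
\]
The only critical values of $E$ on constants are $E_c$ and $E(0)$. In the second case, its derivative at $\kappa$ is therefore bounded away from zero. Using \eqref{eq:c} in the first case and \eqref{eq:b} with $\ell'=\pm1$ in the second, we obtain \eqref{eq:slope} with $s=1$ and a constant $c_1>0$ that does not depend on $S_1$ or $r$.

We take $S_1=e^{E(0)/c_1}$, and then $r$ small enough for the above and for $S_1\le\mu/r$. By \eqref{eq:start} and our observation, the flow reaches $\{\calF\le E_c+\vartheta\}$ in finite time, without leaving $\{|\theta|<S_1\}$.

\emph{Step 4: entrance into the trap.}
Let $|\theta|\le M\mu/r$ and $m\le\calF\le E_c+\vartheta$. By \eqref{eq:a}, we have $E(\ell)\le E_c+2\vartheta$, and either $E(\ell)\ge m/2$ or $\calH\ge m/4$. Corollary~\ref{cor:constants}(i) together with \eqref{eq:b}, or else \eqref{eq:c}, provides a direction with $\calF'\le-\iota$. So \eqref{eq:slope} holds with $s=\mu/r$ and $c=c_2$. At the end of Step 3 we have $s+|\theta|\le2\mu/r$. By the choice of $M$, the flow reaches $\{\calF\le m\}$ at a finite time $t_*$, without leaving $\{|\theta|<M\mu/r\}$.

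At time $t_*$, \eqref{eq:a} gives $E(\ell)\le2m$. For small $r$, Corollary~\ref{cor:constants}(ii) shows that $V\in T$. The loss does not increase, so by (iii) we have $V\in T$ for all $t\ge t_*$, however far the parameters move. By (iv), $E(V)\ge c_0$ for $t\ge t_*$, and $E(V)\ge E(\ell)-O(r)\ge c_0/2$ for $t\le t_*$. In view of \eqref{eq:scaled-bounds}, this proves \eqref{eq:main} with $c_d^2=c_0/(2E(0))$. Finally, functions in $T$ change sign, and $|v_{\Theta_0}|\ge1/\Lambda-O(r)>0$ in $\Omega$.
\end{proof}

The iteration in \cite[Section 3.2]{ABBB} is $\Theta_{k+1}=\Theta_k-\tau_k\nabla\calL_N(\Theta_k)$. Here $\calL_N$ is the Monte Carlo approximation of \eqref{eq:loss}, with the last term written as $(\gamma,w)+(\phi,\nabla w)$ and with $N$ new uniform points at each step.

\begin{corollary}[stochastic gradients]\label{cor:sgd}
In the setting of Theorem~\ref{thm:flow}, fix $n\ge n_0$ and $\Theta_0$ in the event used in its proof. Let $N\ge1$ and $R,\delta'>0$. There is $\nu>0$ such that, for all deterministic steps $\tau_k\ge0$ with $\sum_k\tau_k^2\le\nu$, the following holds with probability at least $1-\delta'$. Every iterate before the first exit from $\{|\Theta|\le R\}$ satisfies \eqref{eq:main} with $c_d/2$ in place of $c_d$.
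\end{corollary}
\begin{proof}
Let $t_*$ be the entrance time above, on the time scale of \eqref{eq:flow}. Enlarging $R$ only strengthens the claim, so we assume that $|\Theta(t)|<R$ on $[0,t_*]$. We stop the iteration at its first exit. On bounded sets of parameters, the errors $\xi_k=\nabla\calL_N(\Theta_k)-\nabla\calL(\Theta_k)$ are bounded martingale differences, and the Hessian of the loss is bounded. By Doob's inequality, with probability $1-O(\sqrt\nu)$ all partial sums of $\sum\tau_k\xi_k$ and $\sum\tau_k\nabla\calL(\Theta_k)\cdot\xi_k$ are at most $\nu^{1/4}$ in norm.

Put $t_k=\sum_{j<k}\tau_j$. On that event, Gronwall's inequality gives $|\Theta_k-\Theta(t_k)|=O(\nu^{1/4})$ while $t_k\le t_*$, which proves the claim for these iterates. If there are later iterates, then the last one with $t_k\le t_*$ has $V\in T$ and $\calF\le m+O(\nu^{1/4})$. From there on, we sum the inequalities
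\[
\calL(\Theta_{k+1})\le\calL(\Theta_k)-\tau_k\nabla\calL(\Theta_k)\cdot\xi_k+C\tau_k^2 .
\]
For small $\nu$, they give $\calF<2m$ at all later iterates and on the segments that join them. By Corollary~\ref{cor:constants}(iii), these iterates remain in $T$, and (iv) applies.
\end{proof}

\begin{remark}
We have not estimated $c_d$, $\mu$, $r$ or $n_0$, and we do not claim that the experiments of \cite{ABBB} were caught in traps. Entrance into the trap is proved for gradient flow and its stochastic version, but not for ADAM. In the other direction, Proposition~\ref{prop:monotone} excludes barriers for monotone $a$ but does not imply that gradient flow converges. For instance, when $a=\mathrm{ReLU}$, a network $v$ that is negative on $\overline\Omega$ does not move.
\end{remark}

\end{document}
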